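\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Clip}{\mathrm{Clip}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof That Normalized SGD Converges under Heavy-Tailed Noise:
Clipping in the Potential, Not in the Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Liu and Yuan showed that normalized SGD with momentum needs no clipping to reach
the rate $T^{-(p-1)/(3p-2)}$ when the noise has a bounded $p$-th moment. We give a
short proof of their theorem. The momentum error is measured by the Huber function,
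whose gradient is a multiple of the clipping operator. Convexity and one Taylor bound
then give a linear one-step recursion. The momentum is never unrolled, and no
martingale inequality is used. The same recursion gives the minimax rate under global
smoothness alone, with or without clipping. We keep the hypotheses, parameters and
exponents of the original theorem. We obtain its bound exactly as printed when $p=2$,
and for all large $T$ when $p<2$. To cover every $T$, the constant in its lower-order
terms has to be changed: we prove the corrected bound and give counterexamples to the
printed one.
\end{abstract}

\section{Introduction}
Many learning tasks are solved by running Stochastic Gradient Descent (SGD)
\citep{robbins} on a problem of the form
\[
\min_{\bm w\in\RR^d} f(\bm w):=\EE_{\xi\sim\mathcal D}f(\bm w;\xi),
\]
with $f$ smooth and possibly nonconvex. The classical theory asks for gradient noise of
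bounded variance. Measurements on neural networks led \citet{zhang} to the following
weaker requirement.

\begin{assumption}\label{a:noise}
For some $p\in(1,2]$ and $\sigma\ge0$, we have
$\EE_\xi\|\nabla f(\bm w;\xi)-\nabla f(\bm w)\|^p\le\sigma^p$ at every $\bm w\in\RR^d$.
\end{assumption}

Plain SGD can fail when $p<2$. The first remedies \citep{zhang,cm21} applied
$\Clip_h(\bm x):=\min\{1,h/\|\bm x\|\}\bm x$ to the stochastic gradient. The main
theorem of \citet[Theorem~1]{sun} says that normalizing the momentum is enough.
\citet{hubler} and \citet{liu} independently reached the same conclusion under weaker
smoothness assumptions. This paper is about how little is needed to prove it.

\subsection{Main Approaches to Analyzing Normalized SGD}
The method in question is Algorithm~\ref{alg}, in which $\bm 0/0$ is read as $\bm 0$.

\begin{algorithm}[H]
\caption{Normalized SGD with momentum (NSGD) \citep{cm20}}\label{alg}
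\begin{algorithmic}
\REQUIRE $\gamma>0$, $0\le\theta<1$, $\bm w^1=\bm w^0$, $\bm m^0=\bm 0$
\FOR{$t=1,\dots,T$}
\STATE \textbf{step 1}: draw a fresh $\xi^t\sim\mathcal D$ and let
$\bm g^t=\nabla f(\bm w^t;\xi^t)$
\STATE \textbf{step 2}: $\bm m^t=\theta\bm m^{t-1}+(1-\theta)\bm g^t$
\STATE \textbf{step 3}: $\bm w^{t+1}=\bm w^t-\gamma\,\bm m^t/\|\bm m^t\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A descent inequality of \citet{cm20} reduces the analysis to bounding
$\EE\|\bm\epsilon^t\|$, where $\bm\epsilon^t:=\bm m^t-\nabla f(\bm w^t)$. The proofs we
know do this in one of two ways.

The first way unrolls $\bm\epsilon^t$ into an initial term, a drift sum and a weighted
martingale sum, and estimates the three separately. \citet{sun} treat the martingale in
$L^2$. This is elementary, but it works only because their hypotheses bound the noise
along the trajectory. For noise of infinite variance, \citet{hubler} use a vector form
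of the inequality of \citet{vbe}, \citet{liu} prove a vector inequality of
Burkholder--Davis--Gundy type, and \citet{fang} prove a $p$-th moment inequality with a
sharper constant.

The second way, due to \citet{he}, is the closest to ours. It follows
$\|\bm\epsilon^t\|^p$ from one iteration to the next inside a weighted potential. It
needs an expansion inequality for $\|\cdot\|^p$. It also needs Young's inequality to
absorb the drift and to return from the $p$-th power to the first.

\subsection{Fundamental Questions and Main Results}
The descent inequality involves only the first moment of the error. This suggests the
following question.
\begin{itemize}
\item[Q1.] \textit{Can that first moment be controlled directly by a one-step recursion?}
\end{itemize}
It can, once the corner of the norm at the origin is rounded off. The rounded norm is
the Huber function. The recursion is the single line \eqref{eq:rec}, and $p$ does not
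appear in it. It gives the theorem of \citet{sun} (Theorem~\ref{t:main}) and also the
minimax rate for unbounded noise (Theorem~\ref{t:global}). Table~\ref{tab} compares the
ingredients.

\begin{table}[t]
\centering\small
\caption{What each proof uses to control the momentum error. The last column says
whether the proof covers noise of infinite variance.}\label{tab}
\begin{tabular}{lclc}
\toprule
\textbf{Paper}&\textbf{Unrolling}&\textbf{Tools}&\textbf{Inf.\ variance}\\
\midrule
\citet{sun}&yes&almost sure noise bound, $L^2$ orthogonality&no\\
\citet{hubler}&yes&vector von Bahr--Esseen inequality&yes\\
\citet{liu}&yes&vector Burkholder--Davis--Gundy inequality&yes\\
\citet{fang}&yes&vector Burkholder-type inequality&yes\\
\citet{he}&no&expansion of $\|\cdot\|^p$, Young's inequality, weights&yes\\
This paper&no&convexity, Taylor bound for a Lipschitz gradient&yes\\
\bottomrule
\end{tabular}
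\end{table}

The theorem of \citet{sun} is more than a rate in $T$. It is an explicit seven-term
bound for a specific tuning, and for large $\sigma$ its leading term is smaller than
that of \citet{liu}. So we also ask:
\begin{itemize}
\item[Q2.] \textit{Does the short proof recover the explicit bound?}
\end{itemize}
It does, with one necessary change. For every $p<2$, there are instances on which the
printed inequality is false (Proposition~\ref{p:counter}). We prove it for all $T$ after
correcting the constant in its lower-order terms. We prove it unchanged when $p=2$, when
$T$ is large, and in one further range.

\subsection{Contributions}
\begin{itemize}
\item We give a self-contained proof of the main theorem of \citet{sun}, based on one
scalar recursion. The general bound needs no case analysis on $\sigma$ or on the initial
gap.
\item We read off from the same recursion the minimax rate under global smoothness, for
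both the unclipped and the clipped method.
\item We correct one constant in the published statement and show that a correction is
unavoidable.
\end{itemize}

\subsection{More Related Works}
\textbf{Potentials for the Momentum Error.}
Under bounded variance, one-step recursions for $\EE\|\bm\epsilon^t\|^2$ are standard;
see \citet{storm}. Our recursion has that shape, with the square replaced by the
function of \citet{huber}. Smooth Lyapunov functions of linear growth are also known in
stochastic approximation, for example in \citet{laruelle}.

\smallskip\noindent
\textbf{Huber Functions and Truncation.}
Huber functions serve as the extreme moment functions in the sharp martingale
inequalities of \citet{alsmeyer} and \citet{pinelis}. Clipping used only as a proof
device is the classical truncation method, which \citet{chen} recently applied to
generalization bounds. We claim no novelty for the properties of the Huber function.
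What we have not found elsewhere is its use as the potential for the momentum error of
NSGD, which makes the martingale inequality unnecessary.

\medskip\noindent
\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean. We write
\[
\alpha:=1-\theta,\quad \Delta:=f(\bm w^0)-\inf f,\quad \Lambda:=L\Delta,\quad
G:=\|\nabla f(\bm w^0)\|,\quad A_T:=\frac1T\sum_{t=1}^T\EE\|\nabla f(\bm w^t)\|,
\]
where $L$ is the smoothness constant below. We assume $\Delta>0$, since otherwise
$\bm w^0$ is a minimizer. When $\sigma=0$, the formulas for $\alpha$ are read as
$\alpha=1$.

\section{Assumptions and Technical Novelty}
\subsection{Other Necessary Assumptions}
\begin{assumption}[Global smoothness]\label{a:global}
The function $f$ is bounded below, $\nabla f$ is $L$-Lipschitz, and
$\EE_\xi\nabla f(\bm w;\xi)=\nabla f(\bm w)$ for all $\bm w$.
\end{assumption}

\begin{assumption}[Individual smoothness]\label{a:ind}
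Almost surely, $\nabla f(\cdot;\xi)$ is $L$-Lipschitz and
$\|\nabla f(\bm w^0;\xi)\|\le B$.
\end{assumption}

The hypotheses of \citet[Theorem~1]{sun} imply
Assumptions~\ref{a:noise}--\ref{a:ind}. Our recursion uses only
Assumption~\ref{a:global}.

\subsection{A Concise Explanation of Why the Proof Is Short}
For $\rho>0$, let
\begin{equation}\label{eq:huber}
H(\bm x):=\begin{cases}\|\bm x\|^2/\rho,&\|\bm x\|\le\rho,\\
2\|\bm x\|-\rho,&\|\bm x\|>\rho,\end{cases}
\qquad\text{so that}\qquad \nabla H=\frac2\rho\,\Clip_\rho .
\end{equation}
The new error $\bm\epsilon^t$ is a convex combination of the old error and a short drift
vector, plus centered noise. The function $H$ suits each part of this description. It is
convex, which handles the combination. Its gradient is Lipschitz, so small centered
noise costs only its square. Its gradient is bounded, so large noise costs only its
norm. Finally, $2\|\bm x\|\le H(\bm x)+\rho$, so a bound on $H$ can be inserted directly
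into the descent inequality. The level $\rho$ belongs to the analysis, and the algorithm
never sees it.

\section{One Recursion Guarantees Convergence of NSGD under Heavy-Tailed Noise}
\subsection{NSGD under Individual Smoothness}
\citet{sun} choose
\begin{equation}\label{eq:tuning}
\alpha=\min\Big\{\frac{\max\{\sqrt\Lambda,1\}}
{\sigma^{\frac{4p-4}{3p-2}}T^{\frac p{3p-2}}},1\Big\},\qquad
\gamma=\sqrt{\frac{\alpha\Delta}{LT}} .
\end{equation}
With the abbreviations
\[
q:=\frac{2-p}2,\qquad
R:=\frac{\sigma^{\frac{2p-2}{3p-2}}}{T^{\frac{p-1}{3p-2}}},\qquad
W:=\frac{\sigma^{\frac{5p^2-12p+8}{6p-4}}}{T^{\frac{(p-2)^2}{6p-4}+\frac{p-1}{3p-2}}},
\]
their bound is
\begin{equation}\label{eq:main}
A_T\le 4\Lambda^{\frac14}R+2GR^2+4\sqrt{\frac\Lambda T}+\frac{2G}T
+4K\Big[\big(\Lambda^{\frac{3q}4}+\Lambda^{\frac q2}\big)W
+\frac{\Lambda^{\frac q2}\sigma^{\frac p8}}{T^{\frac14}}\Big],
\end{equation}
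printed with the constant $K=K_0:=(B/L+1)^q$.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:noise}--\ref{a:ind}, run Algorithm~\ref{alg} with the
parameters \eqref{eq:tuning}. For every $T\ge1$, inequality \eqref{eq:main} holds with
\[
K=K_1:=\max\{\Lambda^{1/4},1\}\Big(\frac B{L\gamma T}+1\Big)^q .
\]
It also holds with $K=K_0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $p=2$;
\item[(b)] $p<2$ and $T\ge T_0$, where $T_0$ depends only on $p,\sigma,B,\Lambda$
(here even $K=0$ works);
\item[(c)] $\gamma T\ge1$ and $\min\{\Lambda,TR^2\}\le1$.
\end{enumerate}
\end{theorem}

The constant $K_1$ is nonincreasing in $T$ and tends to $\max\{\Lambda^{1/4},1\}$. For
$p<2$, it multiplies only terms of lower order than $R$. For $\sigma=0$, the bound is
$4\sqrt{\Lambda/T}+2G/T$, the rate of gradient descent.

\subsection{Necessity of the Correction}
The two differences between $K_0$ and $K_1$ correspond to two steps of the original
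proof. That proof uses $\gamma T\ge1$, which \eqref{eq:tuning} does not guarantee. When
$\Lambda\ge1$, it also drops the factor $\Lambda^{1/4}$ contained in $\sqrt{1-\theta}$.
Each of the two affects the truth of the statement.

\begin{proposition}\label{p:counter}
In each of the following settings, there are a horizon $T$ and a one-dimensional problem
for which Algorithm~\ref{alg} with the parameters \eqref{eq:tuning} violates
\eqref{eq:main} with $K=K_0$:
\begin{enumerate}
\item[(i)] any $p\in(1,2)$, with $\Lambda=1$;
\item[(ii)] any $p\in(3/2,2)$, with $\gamma T=1$.
\end{enumerate}
The problem satisfies Assumptions~\ref{a:noise}--\ref{a:ind}, and every $f(\cdot;\xi)$
is bounded below.
\end{proposition}

These examples meet all the hypotheses of \citet[Theorem~1]{sun}. They play no part in
the proof of Theorem~\ref{t:main}.

\section{The Minimax Rate with and without Clipping}
Assumption~\ref{a:ind} forces the noise to be bounded along the trajectory, as
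\citet{hubler} point out. The recursion works equally well without it. It also covers
the clipped method NSGDC \citep{cm21}, which uses $\Clip_h(\bm g^t)$ in place of
$\bm g^t$ in step~2.

\begin{theorem}\label{t:global}
Under Assumptions~\ref{a:noise} and~\ref{a:global}, let $T\ge1$ and
\[
\alpha=\min\Big\{\Big(\frac\Lambda{\sigma^2T}\Big)^{\frac p{3p-2}},1\Big\},\qquad
\gamma=\sqrt{\frac{\alpha\Delta}{LT}},\qquad
\eta=\max\Big\{\sigma^{\frac p{3p-2}}\Big(\frac\Lambda T\Big)^{\frac{p-1}{3p-2}},
\sqrt{\frac\Lambda T}\Big\}.
\]
Then NSGD satisfies $A_T\le9\eta$. For every $h\ge2\max\{G+L\gamma T,\eta/\alpha\}$,
NSGDC satisfies $A_T\le11\eta$.
\end{theorem}

For NSGD, this is the rate of \citet{hubler} and \citet{liu}, and the formula for
$\alpha$ is one branch of the tuning of \citet{liu}. It matches their lower bound for
zero-respecting algorithms. Their upper bound, which starts from $\bm m^0=\bm g^1$, has
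an additional term $\sigma T^{-(p-1)/(2p-1)}$ that does not arise here. For NSGDC, we
recover the leading rate of \citet[Theorem~3]{sun} with a different tuning, and without
estimating the variance of a clipped gradient.

\section{Concluding Remarks}
The convergence of NSGD under heavy-tailed noise follows from the usual
bounded-variance recursion once the squared norm is replaced by the Huber function. The
size of the noise enters through a single expectation, the quantity $N$ in
\eqref{eq:N}. Theorems~\ref{t:main} and~\ref{t:global} are two ways of estimating it. We
have not treated the variance-reduced and accelerated methods of \citet{sun}, or bounds
that hold with high probability.

\appendix
\section{Technical Lemmas}
Both lemmas are standard. Their short proofs are in Appendix~\ref{s:lemmas}.

\begin{lemma}\label{l:huber}
The function $H$ in \eqref{eq:huber} is nonnegative, convex and $2$-Lipschitz. For all
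$\bm x,\bm y\in\RR^d$,
\begin{gather}
2\|\bm x\|-\rho\le H(\bm x)\le\min\{2\|\bm x\|,\|\bm x\|^2/\rho\},\label{eq:size}\\
H(\bm x+\bm y)\le H(\bm x)+\langle\nabla H(\bm x),\bm y\rangle
+\min\{4\|\bm y\|,\|\bm y\|^2/\rho\}.\label{eq:taylor}
\end{gather}
\end{lemma}

\begin{lemma}[\citealp{cm20}]\label{l:descent}
If $\nabla f$ is $L$-Lipschitz, then step~3 of Algorithm~\ref{alg} satisfies, for any
vector $\bm m^t$,
\[
\|\nabla f(\bm w^t)\|\le\frac{f(\bm w^t)-f(\bm w^{t+1})}\gamma+\frac{L\gamma}2
+2\|\bm\epsilon^t\|.
\]
\end{lemma}

\section{Proof of Theorem~\ref{t:main}}\label{s:main}
\textbf{1) The recursion.}
This step uses only Assumption~\ref{a:global} and $\gamma=\sqrt{\alpha\Delta/(LT)}$,
with any $\alpha\in(0,1]$. Put
\[
\eta:=\sqrt{\frac\Lambda{\alpha T}}=\frac\Delta{\gamma T}=\frac{L\gamma}\alpha,
\]
fix a level $\rho\ge\eta$, and define
\begin{equation}\label{eq:N}
\bm\delta^t:=\bm g^t-\nabla f(\bm w^t),\qquad
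N:=\max_{1\le t\le T}\EE\min\{4\|\bm\delta^t\|,\ \alpha\|\bm\delta^t\|^2/\rho\}.
\end{equation}
We may assume $N<\infty$. The momentum update says that
\[
\bm\epsilon^t=(\theta\bm\epsilon^{t-1}+\alpha\bm b^t)+\alpha\bm\delta^t,\qquad
\bm b^t:=\frac\theta\alpha\big(\nabla f(\bm w^{t-1})-\nabla f(\bm w^t)\big).
\]
Steps have length at most $\gamma$, so $\|\bm b^t\|\le\theta\eta$ and
$H(\bm b^t)\le\theta^2\eta^2/\rho\le\theta\eta$.

Apply \eqref{eq:taylor} with $\bm x=\theta\bm\epsilon^{t-1}+\alpha\bm b^t$ and
$\bm y=\alpha\bm\delta^t$. The linear term has mean zero, because $\nabla H(\bm x)$ is
bounded and is determined before $\xi^t$ is drawn. Since $\theta+\alpha=1$, convexity
gives
\begin{equation}\label{eq:rec}
\boxed{\ \EE H(\bm\epsilon^t)
\le\EE H(\theta\bm\epsilon^{t-1}+\alpha\bm b^t)+\alpha N
\le\theta\,\EE H(\bm\epsilon^{t-1})+\alpha(\theta\eta+N).\ }
\end{equation}
Summing over $t$ and using $H\ge0$, we get
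$\frac1T\sum_{t=1}^T\EE H(\bm\epsilon^t)\le\frac{H(\bm\epsilon^0)}{\alpha T}+\theta\eta+N$.
Now average Lemma~\ref{l:descent} over $t$ and use
$2\|\bm\epsilon^t\|\le\rho+H(\bm\epsilon^t)$:
\begin{equation}\label{eq:core}
A_T\le\eta+\frac{\alpha\eta}2+\rho+\frac1T\sum_{t=1}^T\EE H(\bm\epsilon^t)
\le2\eta+\rho+N+\frac{H(\bm\epsilon^0)}{\alpha T}.
\end{equation}

\noindent\textbf{2) The noise.}
As \citet{sun} observed, $\|\bm w^t-\bm w^0\|\le\gamma T$ and Assumption~\ref{a:ind}
give $\|\bm g^t\|\le B+L\gamma T$. The conditional mean $\nabla f(\bm w^t)$ obeys the
same bound, so $\|\bm\delta^t\|^2\le(2B+2L\gamma T)^{2-p}\|\bm\delta^t\|^p$. Hence
\[
N\le n^2/\rho,\qquad\text{where}\quad n:=\sqrt\alpha\,(2B+2L\gamma T)^q\sigma^{p/2}.
\]
Take $\rho=\max\{\eta,n\}$, so that $N\le\rho$. Since $\|\bm\epsilon^0\|=G$, we have
$H(\bm\epsilon^0)\le2G$, and \eqref{eq:core} becomes
\begin{equation}\label{eq:short}
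A_T\le2\eta+2\max\{\eta,n\}+\frac{2G}{\alpha T}.
\end{equation}

\noindent\textbf{3) The parameters.}
Let $M:=\max\{\sqrt\Lambda,1\}$. The choice \eqref{eq:tuning} means that
$\frac1{\alpha T}=\max\{R^2/M,1/T\}$. So $4\eta+\frac{2G}{\alpha T}$ is at most the sum
of the first four terms of \eqref{eq:main}. If $n\le\eta$, which includes $\sigma=0$,
then \eqref{eq:main} already holds with $K=0$.

Otherwise it suffices to bound $2n$ by the last term of \eqref{eq:main}. Put
$\mu:=\alpha TR^2=\min\{M,TR^2\}$. Substituting $L\gamma T=\sqrt{\Lambda\mu}/R$ and
$W=\sigma^{p/2}T^{-1/2}R^{-1-q}$ gives
\begin{equation}\label{eq:n}
n=2^q\sqrt\mu\,\Big(\frac B{L\gamma T}+1\Big)^q(\Lambda\mu)^{q/2}\,W .
\end{equation}
As $\mu\le M$, we obtain $2n\le4K_1\max\{\Lambda^{3q/4},\Lambda^{q/2}\}W$. This proves
\eqref{eq:main} with $K=K_1$.

\medskip
The statements about $K_0$ are read off from \eqref{eq:n} and
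$\eta\ge\sqrt{\Lambda/M}\,R$. We may assume $\sigma>0$.
\begin{enumerate}
\item[(a)] Here $q=0$ and $W=R$. If $\Lambda\le1$, then $K_1=K_0$. If $\Lambda\ge1$,
then $n\le\Lambda^{1/4}R\le\eta$.
\item[(b)] As $T\to\infty$, we have $L\gamma T=\sqrt{\Lambda\alpha T}\to\infty$, so
$n=\mathcal O(W)=o(R)$. Thus $n\le\eta$ for large $T$.
\item[(c)] Here $\mu\le1$ and $\gamma T\ge1$, so $2n\le4K_0\Lambda^{q/2}W$.\qed
\end{enumerate}

\section{Proof of Theorem~\ref{t:global}}
The number $\eta$ in the statement equals $\sqrt{\Lambda/(\alpha T)}$, and the choice of
$\alpha$ gives $(\alpha/\eta)^{p-1}\sigma^p\le\eta$. We use \eqref{eq:core} with
$\rho=\eta$. For $x\ge0$,
\[
\min\{4x,\alpha x^2/\eta\}\le4x\min\{1,\alpha x/\eta\}\le4(\alpha/\eta)^{p-1}x^p,
\]
so $N\le4\eta$. Next,
$\inf f\le f(\bm w^0-\nabla f(\bm w^0)/L)\le f(\bm w^0)-G^2/(2L)$ gives
$G^2\le2\Lambda$. Thus $H(\bm\epsilon^0)/(\alpha T)\le G^2/(\eta\alpha T)\le2\eta$, and
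$A_T\le9\eta$.

For NSGDC, the formula for $\bm\epsilon^t$ has the extra term $\alpha\bm c^t$, where
$\bm c^t:=\Clip_h(\bm g^t)-\bm g^t$. Since
$\|\nabla f(\bm w^t)\|\le G+L\gamma T\le h/2$,
\[
\|\bm c^t\|=\max\{\|\bm g^t\|-h,0\}\le\max\{\|\bm\delta^t\|-h/2,0\}
\le(2/h)^{p-1}\|\bm\delta^t\|^p .
\]
As $2/h\le\alpha/\eta$, this gives $\EE\|\bm c^t\|\le\eta$. Because $H$ is
$2$-Lipschitz, \eqref{eq:rec} and \eqref{eq:core} hold with $N+2\eta$ in place of $N$.
Hence $A_T\le11\eta$.\qed

\section{Proof of Proposition~\ref{p:counter}}
We build a stochastic gradient that points the wrong way except for rare spikes.

\medskip\noindent\textbf{1) The instance.}
Fix $p\in(1,2)$ and $\Lambda\ge1$. Put $c:=12800$ and define $\sigma$ by
$\sigma^{2-p}=2\cdot20^pc^{p-1}\Lambda^{(2-p)/4}$. For large $T$, the choice
\eqref{eq:tuning} gives $\alpha=\sqrt\Lambda/(TR^2)<1$ and
$\eta:=\sqrt{\Lambda/(\alpha T)}=\Lambda^{1/4}R$. Set $s:=10\eta$ and
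$\kappa:=\alpha/c$, and take $T$ so large that also $s^2\le\Lambda$. None of these
numbers depends on $L>0$, which we choose last. Let
\[
f(w):=\begin{cases}Lw^2/2,&|w|\le s/L,\\ s|w|-s^2/(2L),&|w|>s/L,\end{cases}
\qquad w^0:=\frac\Lambda{Ls}+\frac s{2L}.
\]
Then $L\Delta=\Lambda$, $G=s$ and $\gamma T=\Lambda/(L\eta)$. Moreover,
\begin{equation}\label{eq:room}
w^0-\frac sL\ge\frac\Lambda{2Ls}=\frac{\gamma T}{20}.
\end{equation}
Let $\xi\in\{0,1\}$ have mean $\kappa$, and put
$f(w;\xi):=f(w)+2s(\xi/\kappa-1)\psi(w)$. Here $\psi(0)=0$ and $\psi'(w)=1$ for
$|w|\le w^0+\gamma T$. Outside this interval, $\psi'$ falls linearly in $|w|$ at rate
$\kappa L/(2s)$ until it reaches $0$, and then stays at $0$.

The stochastic gradient is unbiased. Since $\psi$ is bounded, each $f(\cdot;\xi)$ is
bounded below. Its derivative is $L$-Lipschitz, because $f'$ and $\psi'$ vary on
disjoint intervals. Also $B=\max_\xi|f'(w^0;\xi)|\le2s/\kappa$. Finally,
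$\eta^p\alpha^{1-p}=\Lambda^{(2-p)/4}\sigma^{2p-2}$, so
\begin{equation}\label{eq:moment}
\EE|f'(w;\xi)-f'(w)|^p\le2(2s)^p\kappa^{1-p}=\sigma^p .
\end{equation}

\noindent\textbf{2) A lower bound on $A_T$.}
The iterates stay in the interval where $\psi'=1$, and $f'\le s$. Hence
$g^t\le-s+2s\xi^t/\kappa$ and
\[
m^t\le-s(1-\theta^t)+2cs\sum_{k=1}^t\theta^{t-k}\xi^k .
\]
If $m^t\ge0$, subadditivity of the square root gives
\[
\sum_{k=1}^t\theta^{(t-k)/2}\xi^k\ge\sqrt{\frac{1-\theta^t}{2c}}
\ge\frac{1-\theta^{t/2}}{\sqrt{2c}} .
\]
The left side has mean $\kappa(1-\theta^{t/2})/(1-\sqrt\theta)\le2(1-\theta^{t/2})/c$.
By Markov's inequality, $\PP(m^t\ge0)\le\sqrt{8/c}=1/40$. A second use of Markov's
inequality shows that, with probability at least $1/2$, at most $T/20$ steps go to the
left. On this event, \eqref{eq:room} gives $f'(w^t)=s$ for all $t\le T$. Therefore
$A_T\ge s/2=5\eta$.

\medskip\noindent\textbf{3) The printed bound.}
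Let $T\to\infty$ and write $r:=\frac{p-1}{3p-2}<\frac14$, so that
$\eta=\Theta(T^{-r})$. The first four terms of \eqref{eq:main} add up to
$(4+o(1))\eta$. It remains to make the last term smaller than $\eta/2$.

For (i), take $\Lambda=1$ and $L=2s/\kappa$. Then $K_0\le2$, and both $W$ and
$T^{-1/4}$ are $o(\eta)$.

For (ii), take $\Lambda=10^{24}$ and $L=\Lambda/\eta$, so that $\gamma T=1$. We have
$s/\kappa=\Theta(T^{1-3r})$ and $L=\Theta(T^r)$. Hence
$K_0=\mathcal O(T^{q(1-4r)})$, and $K_0T^{-1/4}=o(\eta)$ because $q<1/4$. Also
$B+L\le3s/\kappa$ for large $T$. By \eqref{eq:moment}, the number $n$ of
Appendix~\ref{s:main} then satisfies
\[
n^2\le\alpha(6s/\kappa)^{2-p}\cdot2(2s)^p\kappa^{1-p}\le72cs^2=(9600\eta)^2 .
\]
Identity \eqref{eq:n} with $\mu=\sqrt\Lambda$ now gives
$4K_0(\Lambda^{3q/4}+\Lambda^{q/2})W\le8\Lambda^{-1/4}n<\eta/10$.\qed

\section{Proofs of Technical Lemmas}\label{s:lemmas}
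\subsection{Proof of Lemma~\ref{l:huber}}
Nonnegativity and \eqref{eq:size} follow from the definition and
$2\|\bm x\|-\rho\le\|\bm x\|^2/\rho$. The map $\Clip_\rho$ is the Euclidean projection
onto the ball of radius $\rho$, so it is monotone and $1$-Lipschitz. Hence $H$ is
convex, and $\nabla H$ is $(2/\rho)$-Lipschitz with norm at most $2$. The remainder in
\eqref{eq:taylor} equals
$\int_0^1\langle\nabla H(\bm x+\tau\bm y)-\nabla H(\bm x),\bm y\rangle\,d\tau$. Its
integrand is at most $4\|\bm y\|$ and at most $2\tau\|\bm y\|^2/\rho$.\qed

\subsection{Proof of Lemma~\ref{l:descent}}
Let $\bm u:=\bm m^t/\|\bm m^t\|$. By smoothness and the triangle inequality,
\[
\frac{f(\bm w^t)-f(\bm w^{t+1})}\gamma+\frac{L\gamma}2
\ge\langle\nabla f(\bm w^t),\bm u\rangle
=\|\bm m^t\|-\langle\bm\epsilon^t,\bm u\rangle
\ge\|\nabla f(\bm w^t)\|-2\|\bm\epsilon^t\|,
\]
which is the claim.\qed

\begin{thebibliography}{99}
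\bibitem[Alsmeyer and R\"osler(2003)]{alsmeyer}
G.~Alsmeyer and U.~R\"osler. The best constant in the Topchii--Vatutin inequality for
martingales. \emph{Statistics \& Probability Letters}, 65:199--206, 2003.

\bibitem[Chen et~al.(2026)]{chen}
H.~Chen, K.~Wei, X.~Yuan, and L.~Luo. Stability and generalization of stochastic
nonconvex optimization under heavy-tailed noise: From gradient norm to Goldstein
stationarity. arXiv:2601.19730, 2026.

\bibitem[Cutkosky and Mehta(2020)]{cm20}
A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020.

\bibitem[Cutkosky and Mehta(2021)]{cm21}
A.~Cutkosky and H.~Mehta. High-probability bounds for non-convex stochastic optimization
with heavy tails. In \emph{NeurIPS}, 2021.

\bibitem[Cutkosky and Orabona(2019)]{storm}
A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. In
\emph{NeurIPS}, 2019.

\bibitem[Fang et~al.(2026)]{fang}
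Y.~Fang, J.~Demmel, and J.~Lavaei. Why is normalization preferred? A worst-case
complexity theory for stochastically preconditioned SGD under heavy-tailed noise.
arXiv:2602.13413, 2026.

\bibitem[He et~al.(2025)]{he}
C.~He, Z.~Lu, D.~Sun, and Z.~Deng. Complexity of normalized stochastic first-order
methods with momentum under heavy-tailed noise. arXiv:2506.11214, 2025.

\bibitem[Huber(1964)]{huber}
P.~J. Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical
Statistics}, 35:73--101, 1964.

\bibitem[H\"ubler et~al.(2025)]{hubler}
F.~H\"ubler, I.~Fatkhullin, and N.~He. From gradient clipping to normalization for heavy
tailed SGD. In \emph{AISTATS}, 2025. arXiv:2410.13849.

\bibitem[Laruelle and Pag\`es(2010)]{laruelle}
S.~Laruelle and G.~Pag\`es. Stochastic approximation with averaging innovation applied
to finance. arXiv:1007.3578, 2010.

\bibitem[Liu and Zhou(2025)]{liu}
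Z.~Liu and Z.~Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal
convergence without gradient clipping. In \emph{ICLR}, 2025. arXiv:2412.19529.

\bibitem[Pinelis(2015)]{pinelis}
I.~Pinelis. Best possible bounds of the von Bahr--Esseen type. \emph{Annals of
Functional Analysis}, 6(4):1--29, 2015.

\bibitem[Robbins and Monro(1951)]{robbins}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical
Statistics}, 22:400--407, 1951.

\bibitem[Sun et~al.(2025)]{sun}
T.~Sun, X.~Liu, and K.~Yuan. Revisiting gradient normalization and clipping for
nonconvex SGD under heavy-tailed noise: Necessity, sufficiency, and acceleration.
\emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2410.16561.

\bibitem[von Bahr and Esseen(1965)]{vbe}
B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of
random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36:299--303,
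1965.

\bibitem[Zhang et~al.(2020)]{zhang}
J.~Zhang, S.~P. Karimireddy, A.~Veit, S.~Kim, S.~Reddi, S.~Kumar, and S.~Sra. Why are
adaptive methods good for attention models? In \emph{NeurIPS}, 2020.
\end{thebibliography}
\end{document}
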